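# Scores Are Not Weights: The Price of Uncalibrated Annotations in Dueling Bandits with Augmented Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback augmentation lets one human comparison inform many related ones. Wang, Sun and Li (2025) attenuate each related observation by a dependency weight and obtain regret $O(\hat K^2\log T)$, where $\hat K$ is the larger of the number $C$ of clusters and their size. Their analysis needs exact weights, whereas their system uses scores from a language model. We determine the minimax regret, up to logarithms, when the weights are an unknown nondecreasing function of the scores. Known weights permit regret $\sqrt{\hat KT}$. Calibration adds at least $C^{1/5}T^{3/5}$ for **every** score table without ties, until the unaugmented rate $\sqrt{KT}$ is reached. This is tight for almost every ordering of the scores, while the worst tables cost $T^{2/3}$. For symmetric scores the extra cost vanishes if the observations from one duel are independent, and can otherwise persist. We also prove nearly matching logarithmic bounds.

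## 1 Introduction

Interactive preference elicitation seeks a user's favorite candidate from few questions, and dueling bandits (DB) are its standard model (Yue et al. 2012). With $K$ unrelated candidates and smallest gap $\Delta$, the optimal regret is of order $K\log T/\Delta$, or $\sqrt{KT}$ in the worst case (Komiyama et al. 2015; Saha and Gaillard 2022). Doing better requires sharing information between comparisons.

Wang, Sun and Li (2025) share it through augmented feedback. A duel supplies, for each related pair, an observation whose mean is that pair's winning probability times a weight. Their theory treats the weights as known. Their implementation asks a language model to score each dependency, and they argue informally that further interaction repairs its errors. We grant the annotator a favorable assumption, that it ranks all dependencies correctly, and study three research questions (RQs).

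**RQ1**: *How can confidence bounds use scores that are correct only in their order?*

Dueling two related pairs measures the weight between them, and monotonicity transfers that measurement to neighboring scores. A sample of pairs thus calibrates quadratically many weights. We bound how large the sample must be to evaluate most of the remaining pairs.

**RQ2**: *What regret is attainable when calibration is paid for in duels?*

The most useful duels for calibration may involve poor candidates. We give a selection rule that calibrates only with candidates drawn from its current distribution. It requires no transitivity.

**RQ3**: *How far can these guarantees be improved, and is recovery from annotation errors free?*

A small change in the calibration curve can conceal a change of winner. The number of such concealments that fit under one monotone curve determines the regret.

Our contributions are the following.

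- We prove lower bounds that hold table by table, with exponents $3/5$ and $2/3$.
- We match them up to logarithms. At a fixed gap, our algorithm reduces the factor $\hat K^2$ of Wang, Sun and Li to $\hat K\,\mathrm{polylog}K$ without knowing the weights.
- We show that symmetry and independence together remove the cost of calibration, while neither does alone.

## 2 Problem Formulation

The arms $1,\dots,K$ form $C\ge2$ consecutive clusters of $k\ge2$ arms each, and $\hat K=\max\{C,k\}$. Arm $i$ beats arm $j$ with probability $p_{i,j}=1-p_{j,i}$. A Condorcet winner $*$ exists, so $\Delta_i=p_{*,i}-\frac12>0$ for $i\ne*$. Put $\Delta_*=0$ and $\Delta=\min_{i\ne*}\Delta_i$. Dueling $i$ with $j$ costs $(\Delta_i+\Delta_j)/2$, and $R(T)$ is the expected cost over a known horizon $T\ge2$. Self-duels are allowed and reveal nothing.

For a pair $f=\{i,j\}$ with $i>j$, write $p_f=p_{i,j}$. Distinct pairs $e,f$ are *related* if they join the same two different clusters. We then call $(e,f)$ an *arc* with target $f$. Following Wang, Sun and Li, dueling $e$ returns a direct bit with law $\mathrm{Bernoulli}(p_e)$ and, for each arc $(e,f)$, a related bit with law $\mathrm{Bernoulli}(w_{ef}p_f)$. These bits are drawn afresh from a fixed, unknown joint law. We speak of *independent bits* when all these laws are products.

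The learner knows a table of scores $s_{ef}$, and knows that
$$w_{ef}=\phi(s_{ef})\quad\text{for an unknown nondecreasing }\phi:\mathbb R\to[\tfrac12,1].$$
The value $\frac12$ is the limit of their threshold for a useful observation as direct observations accumulate. An *instance* consists of the preferences, $\phi$ and the joint laws. The minimax regret of a table is taken over its instances.

A table is:

- *tie-free* if all arcs have different scores;
- *symmetric* if $s_{ef}=s_{fe}$, and *generic symmetric* if these are its only ties;
- *target-sorted* if the arcs into different targets have scores in disjoint intervals.

Our rates use three effective numbers of arms:
$$D_1(x)=\hat K,\qquad D_2(x)=\min\{K,\hat K+\sqrt{C/x}\},\qquad D_3(x)=\min\{K,\hat K+1/x\}.$$
Define $\Psi_D(T)=\sup_{0<x\le1/2}\min\{xT,D(x)/x\}$. Balancing the two terms gives
$$\begin{aligned}
\Psi_{D_1}&\asymp\min\{T,\sqrt{\hat KT}\},\\
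\Psi_{D_2}&\asymp\min\{T,\sqrt{KT},\sqrt{\hat KT}+C^{1/5}T^{3/5}\},\\
\Psi_{D_3}&\asymp\min\{T,\sqrt{KT},\sqrt{\hat KT}+T^{2/3}\}.
\end{aligned}$$
All implicit constants are absolute.

## 3 Method

Algorithm 1 has two components. A *scan* duels challengers against one pivot $v$. For every arm $i$, it returns an interval $I_i$ for the margin $a_{iv}$, defined as $p_{i,v}-\frac12$ clipped to $[-\frac18,\frac18]$. An update then removes or promotes arms.

> **Algorithm 1: `OrdinalDuel`**
>
> **Input:** scores, horizon $T$, function $D$. **Init:** mass $z_i=1$ for every arm.
>
> For steps $n=1,2,\dots$:
> 1. Draw $\delta\in\{\frac12,\frac14,\dots\}$, each value with probability $\delta$. If $\delta<1/n$, skip this step.
> 2. Set $q_i=z_i/\sum_jz_j$ and $m=\lceil n\delta D(\delta)\rceil$. Draw $v\sim q$.
> 3. Obtain $(I_i)$ from `CalibratedScan`$(v,q,\delta,m)$.
> 4. For each $i$: if $I_i\subset(-\infty,0)$, set $z_i=0$. Otherwise, double $z_i$ unless $I_i\subseteq[-2\delta,2\delta]$.

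### 3.1 `CalibratedScan`: Confidence Bounds from Ordered Scores

Put $\rho=\delta/300$, $\Lambda=\ln(8K^2T^2)$ and $M=\lceil\Lambda/\rho^2\rceil$. The scan draws $m$ challengers independently from $q$ and duels each with $v$ for $M$ rounds. Let $S$ be the set of challengers.

Write $f_i=\{i,v\}$ and $p_i=p_{f_i}$. Distinct arms are *mates* if they share a cluster that does not contain $v$. For mates, $(j,i)$ denotes the arc $(f_j,f_i)$. The first batch of each $j\in S\setminus\{v\}$ gives empirical means $\hat p_j$ for $p_j$ and $\hat\mu_{ji}$ for $w_{ji}p_i$. With $j,l$ ranging over mates in $S$, define
$$\underline\phi(s)=\frac12\vee\max_{s_{jl}\le s}\frac{\hat\mu_{jl}-\rho}{\hat p_l+\rho},\qquad
\overline\phi(s)=1\wedge\min_{s_{jl}\ge s}\frac{\hat\mu_{jl}+\rho}{(\hat p_l-\rho)_+}.\tag{1}$$
Empty extrema are ignored, and division by zero gives $+\infty$. The interval for $p_i$ is $[\hat p_i-\rho,\hat p_i+\rho]$ if $i\in S$. Otherwise it is
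$$[0,1]\cap\bigcap_{j\in S\text{ a mate of }i}\left[\frac{\hat\mu_{ji}-\rho}{\overline\phi(s_{ji})},\ \frac{\hat\mu_{ji}+\rho}{\underline\phi(s_{ji})}\right].\tag{2}$$
Since $p_{i,v}$ is either $p_i$ or $1-p_i$, shifting and clipping gives $I_i$. We set $I_v=\{0\}$.

**Coverage property.** A scan is *accurate* if all its empirical means are within $\rho$ of their expectations. An interval $I_i$ is *sharp* if it lies in $[a_{iv}-\delta,a_{iv}+\delta]$. A set $S$ *covers* $i$ if every accurate scan with challenger set $S$ makes $I_i$ sharp.

**Theorem 1.** *In an accurate scan, $a_{iv}\in I_i$ for all $i$. Moreover, for every instance, pivot, scale $\delta$ and set $S$, at most $D(\delta)$ arms $i\in S$ are not covered by $S\setminus\{i\}$, where one may take:*

1. *$D=8D_3$ for every table;*
2. *$D=8D_2$ for every symmetric table;*
3. *$D=40D_2\ln K$ for tie-free tables, for at least a $1-K^{-2}$ fraction of the orderings of the arcs.*

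We call the tables in part 3 *typical*. The proof is in Appendix C.1.

> **Insights on RQ1:** *At accuracy $\delta$, a monotone curve has about $1/\delta$ levels to calibrate. Sampling $u$ arms per cluster measures about $Cu^2$ weights. For typical or symmetric scores, this reduces the required sample from $1/\delta$ to about $\sqrt{C/\delta}$.*

### 3.2 `OrdinalDuel`: Selecting Duels During Calibration

**Reciprocity.** For symmetric scores, dueling $f_i$ reveals information about its incoming weights through its outgoing ones. With independent bits, this information accumulates over all mates. Appendix B gives a *reciprocal scan* that uses it.

**Regret analysis.** The winner's mass doubles whenever it clearly beats the pivot. By antisymmetry, the mass added to arms that beat the pivot is offset, on average, by the mass removed from arms that lose to it. Only arms with unsharp intervals disturb this balance.

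**Theorem 2.** *Run Algorithm 1 with $D$ from Theorem 1. Alternatively, for symmetric scores and independent bits, use the reciprocal scan and $D=16\hat K$. Then*
$$R(T)=O\big(\Psi_D(T)\ln^6(KT)\big)\quad\text{and}\quad R(T)=O\!\left(\frac{D(\Delta)}{\Delta}\ln^7\!\Big(\frac K\Delta\Big)\ln(KT)\right).$$

The proof is in Appendices C.2 and C.3. If $\phi$ is known, it can replace both envelopes in (1). Then every arm with a sampled mate is covered, and Theorem 2 holds with $D=2\hat K$.

> **Insights on RQ2:** *Since $K\le\hat K^2$, a bound proportional to $\hat K^2$ shows no gain over unaugmented DB. Correctly ordered scores already give a bound nearly linear in $\hat K$ whenever $\Delta\ge1/\hat K$.*

## 4 Hardness Study

**Theorem 3.** *Fix $0<\varepsilon\le\frac18$ and a score table. Let $D=D_1$ for an arbitrary table, $D=D_2$ for a tie-free or generic symmetric table, or $D=D_3$ for a target-sorted table. There are an instance $0$ with $\Delta=\varepsilon$ and finitely many alternatives $i$ on which the regrets of every algorithm satisfy, for all $T$,*
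$$R_0+\max_iR_i\ \ge\ \frac{\varepsilon T}{4}\exp\!\left(-\frac{2^{14}\varepsilon R_0}{D(\varepsilon)}\right).\tag{3}$$
*The instances have independent bits, except possibly for generic symmetric tables with $D=D_2$.*

The proof is in Appendix C.4.

**Minimax regret.** By (3), either $R_0\ge2^{-14}D(\varepsilon)/\varepsilon$ or some instance has regret at least $\varepsilon T/(8e)$. Optimizing over $\varepsilon$ gives $\Omega(\Psi_D(T))$, since the restriction $\varepsilon\le\frac18$ loses at most a factor four. Theorem 2 then yields the following.

**Corollary 4.** *For all $C,k,T\ge2$, the minimax regret of each table below is as stated, up to factors polylogarithmic in $KT$.*

| Score table | Bits of one duel | Minimax regret, capped at $\min\{T,\sqrt{KT}\}$ |
|---|---|---|
| Typical tie-free | independent or arbitrary | $\sqrt{\hat KT}+C^{1/5}T^{3/5}$ |
| Target-sorted | independent or arbitrary | $\sqrt{\hat KT}+T^{2/3}$ |
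| Generic symmetric | arbitrary | $\sqrt{\hat KT}+C^{1/5}T^{3/5}$ |
| Symmetric | independent | $\sqrt{\hat KT}$ |

*No tie-free table is easier than the first row, and no table is harder than the second.*

When $C=k$, the exponent $3/5$ governs the range $K^{3/2}\le T\le K^4$, and the exponent $2/3$ governs $K^{3/2}\le T\le K^3$.

**Logarithmic regret.** Suppose an algorithm has regret $T^{o(1)}$ on every instance. Taking logarithms in (3) gives
$$\liminf_{T\to\infty}\frac{R_0}{\ln T}\ge2^{-14}\frac{D(\Delta)}\Delta .$$
This matches Theorem 2 up to powers of $\ln(K/\Delta)$. In particular, let $C=k$ and $\Delta\le\hat K^{-3}$. Every tie-free table then forces regret $\Omega(\hat K^2\ln T/\Delta)$, which is the unaugmented rate.

**Recovery from annotation errors.** Appendix C.4 also gives a table for which (3) holds with $D_3$, instance $0$ has exactly correct scores $w=s$, and every alternative has $|w-s|\le4\varepsilon$. An algorithm with $R_0\le c\hat K\ln T/\varepsilon$ therefore suffers at least
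$$\tfrac\varepsilon4\,T^{1-2^{14}c\hat K/D_3(\varepsilon)}-R_0$$
on some alternative. For fixed $c$, the exponent tends to one when $\varepsilon=1/K$ and $C=k\to\infty$.

> **Insights on RQ3:** *Tolerating small, order-preserving errors has a cost even when the annotator makes none. At small gaps, that cost can consume the whole benefit of augmentation.*

## 5 Conclusions

We determined what feedback augmentation can achieve when an annotator ranks dependencies correctly but does not know their size. The typical cost of calibration is $C^{1/5}T^{3/5}$ and the largest is $T^{2/3}$. Improving on these rates requires more than a ranking, such as known weights, exact ties among weights, or symmetry together with independent observations.

## A Related Work

**Dueling bandits and side observations.** The closest work is Wang, Sun and Li (2025), whose observation model we use. Komiyama et al. (2015) and Saha and Gaillard (2022) give the unaugmented benchmarks. Feedback graphs originate with Mannor and Shamir (2011). Wu, György and Szepesvári (2015) and Kocák, Neu and Valko (2016) allow side observations of varying quality, with the quality available to the learner. Our division of hard instances into near-optimal and very poor arms follows this literature (Kocák and Carpentier 2023).

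**Biased feedback.** Cheung and Lyu (2024) show that offline data of unrestricted bias cannot safely improve regret, and they exploit numerical bounds on the bias. Shi et al. (2026) study preference feedback with a cumulative bias budget. Our restriction is ordinal. Monotone calibration of scores is classical (Zadrozny and Elkan 2002). The exponent $2/3$ comes from having $1/\varepsilon$ effective arms, as in Kleinberg (2004). We know of no earlier regret analysis of ordinal dependency weights.

**Techniques.** Theorem 1 bounds an approximate form of the inference dimension of Kane et al. (2017), and we use their symmetrization idea. Sampling by mass and doubling the items that a sample leaves unsettled goes back to Clarkson (1995). We combine this with a cancellation between arms that beat a random pivot and arms that lose to it.

## B Details of the Reciprocal Scan

Assume symmetric scores and independent bits. For $\delta\ge1/\hat K$, use the scan of Section 3.1.

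For $\delta<1/\hat K$, duel each arm $i$ with $v$ exactly $N_i=\lfloor mMq_i\rfloor$ times. Fill the rest of the $mM$ rounds with challengers drawn in proportion to the fractional parts of $mMq_i$, and ignore those outcomes.

For each mate $j$ of $i$, use the first $\min\{N_i,N_j\}$ duels of each of the two arms. Let $F_i$ sum, over these duels of all mates $j$, the direct bit times the related bit on $f_i$. Let $H_i$ sum, over all mates $j$ and the corresponding duels of $i$, the related bit on $f_j$.

For $i\ne v$, the interval for $p_i$ is the intersection of:

- **(a)** $[\hat p_i-\rho,\hat p_i+\rho]$, computed from $M$ direct bits, if $N_i\ge M$;
- **(b)** $[0,2(\hat\mu_i+\rho)]$, where $\hat\mu_i$ averages the first $M$ related bits on $f_i$, if there are that many;
- **(c)** $\{x\in[0,1]:|\sqrt{F_i}-\sqrt{xH_i}|\le2\sqrt\Lambda\}$.

This scan is *accurate* if the means in (a) and (b) are within $\rho$ of their expectations, and $\sqrt{F_i},\sqrt{H_i}$ are within $\sqrt\Lambda$ of $\sqrt{\mathbb EF_i},\sqrt{\mathbb EH_i}$.

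## C Theoretical Analysis

We first prove the coverage property, then derive the guarantees of a scan and the regret bounds, and finally construct the hard instances. We use two standard results.

**Lemma 5 (Chernoff–Hoeffding).** *Let $X$ be a sum of $n$ independent Bernoulli variables, with $\mathbb EX=\mu$. Then*
$$P(|X-\mu|>n\rho)\le2e^{-2n\rho^2},\qquad P(X<\mu/2)\le e^{-\mu/8},\qquad P(|\sqrt X-\sqrt\mu|>r)\le2e^{-r^2}.$$

The last form follows because the Chernoff exponent satisfies $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

**Lemma 6** (Lattimore and Szepesvári 2020, Lemma 15.1 and Theorem 14.2). *Let $P,Q$ be the laws of an algorithm's history in two instances. Then $\mathrm{KL}(P\|Q)$ is the sum, over actions, of the expected number of plays under $P$ times the divergence between that action's observation laws. Every event $E$ satisfies $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.*

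### C.1 Coverage Property: Proof of Theorem 1

**Validity.** In an accurate scan, the two ratios in (1) bound $w_{jl}$ from below and above. Monotonicity gives $\underline\phi\le\phi\le\overline\phi$, so (2) contains $p_i$.

**Sharpness.** Members of the challenger set are covered directly. Suppose $i$ is not a challenger but has a mate $j$ that is.

If $p_i<\frac18$, the upper end of (2) is at most $2(p_i+2\rho)<\frac38$. Clipping reduces $I_i$ to the point $a_{iv}$, so $i$ is covered.

In general, both ends of the interval indexed by $j$ in (2) are within
$$2\max\{w_{ji}-\underline\phi(s_{ji}),\ \overline\phi(s_{ji})-w_{ji}\}+4\rho\tag{4}$$
of $p_i$. For an arc whose target $l$ has $p_l\ge\frac18$, both ratios in (1) are within $4\rho/(\frac18-2\rho)\le64\rho$ of its weight.

**Guards.** Fix $S$. Consider the arcs $(j,l)$ between mates in $S$ with $p_l\ge\frac18$. Partition $[\frac12,1]$ into $2/\delta$ bins of width $\delta/4$, and assign these arcs to bins by weight. In each nonempty bin choose one arc of least score and one of greatest score. Their endpoints, at most four arms, are the *guards* of the bin.

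Suppose one of these arcs $(j,i)$ lies in a bin that $i$ does not guard. The two chosen arcs then lie in $S\setminus\{i\}$. Their scores enclose $s_{ji}$, and their weights are within $\delta/4$ of $w_{ji}$. For the challenger set $S\setminus\{i\}$, expression (4) is thus at most $\delta/2+132\rho\le\delta$, and $i$ is covered.

Discard the arms in the pivot's cluster and the other arms without a mate in $S$. There are at most $k+C$ of these. Let $B$ consist of the remaining $i\in S$ that $S\setminus\{i\}$ does not cover. We have shown:

(G) Every $i\in B$ has $p_i\ge\frac18$ and guards the bin of every arc $(j,i)$ with $j\in S$.

Let $u_c$ count the members of $B$ in cluster $c$. The bound $K$ is trivial, so it remains to prove the second term in each minimum defining $D$.

**Arbitrary tables.** By (G), $|B|\le8/\delta$. This proves part 1.

**Symmetric tables.** For mates $i,j\in B$, the arcs $(i,j)$ and $(j,i)$ share a bin, and both arms guard it. A bin accounts for at most six such pairs, so $\sum_cu_c(u_c-1)\le24/\delta$. Cauchy–Schwarz gives $|B|\le C+\sqrt{24C/\delta}$, proving part 2.

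**Typical tables.** Order all arcs uniformly at random, and put $u_0=\lceil30\ln K\rceil\ge4e^2$. For a pivot $v$, call a nonempty set $A$ outside its cluster *thick* if it meets each cluster in zero or at least $u_0$ arms. Let $y$ count the arcs between mates in $A$, and let $y_i$ count those with target $i$. Then
$$4|A|\ln K\le y<K^2,\qquad y_i\le y/u_0.$$

List the targets of these arcs in score order. Call $A$ *$d$-simple* if the list splits into at most $d$ consecutive blocks, each containing at most four distinct arms. There are at most $(y+1)^dK^{4d}4^y\le K^{6d}4^y$ such lists. Each has probability at most
$$\frac{\prod_iy_i!}{y!}\le\prod_i(ey_i/y)^{y_i}\le(e/u_0)^y.$$
Hence $A$ is $d$-simple with probability at most $K^{6d}e^{-y}$. If $y\ge20d\ln K$, this is at most $K^{-4d-2|A|}$.

Sum over $v$, $A$ and $d\ge1$. With probability at least $1-K^{-2}$, every thick $d$-simple set has $y<20d\ln K$. This event depends only on the ordering.

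Since $\phi$ is monotone, bins are consecutive in score order. By (G), the part of $B$ in clusters with $u_c\ge u_0$ is empty, or is thick and $(2/\delta)$-simple. On the event above, Cauchy–Schwarz gives
$$|B|\le Cu_0+\sqrt{40C\ln K/\delta}.$$
Adding $k+C$ proves part 3. ∎

### C.2 Guarantees of a Scan

**Lemma 7.** *In each setting of Theorem 2, conditionally on its inputs, a scan has these properties.*

1. *It lasts $mM$ rounds, and the expected number with challenger $i$ is $mMq_i$.*
2. *It is accurate with probability at least $1-T^{-2}$, and then $a_{iv}\in I_i$ for all $i$.*
3. *$\sum_iq_i\,P(\text{the scan is accurate and }I_i\text{ is not sharp})\le D(\delta)/m$.*

*Proof.* Property 1 holds by construction. The probability in property 2 follows from Lemma 5 and a union bound over at most $K^2$ statistics.

For the scan of Section 3.1, validity is part of Theorem 1. Draw $m+1$ arms independently from $q$. A repeated entry is covered by the others, so Theorem 1 leaves at most $D(\delta)$ entries uncovered by the others. By exchangeability, the last entry is uncovered with probability at most $D(\delta)/(m+1)$. This proves property 3. It also handles the reciprocal scan for $\delta\ge1/\hat K$, where $8D_2(\delta)\le16\hat K$.

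Now consider the reciprocal scan with $\delta<1/\hat K$, so that $M\ge K$. Symmetry and independence give
$$\mathbb EH_i=\nu_i,\qquad\mathbb EF_i=p_i\nu_i,\qquad\nu_i=\sum_{j\text{ a mate of }i}\min\{N_i,N_j\}\,w_{ij}p_j.$$
In an accurate scan, (a) and (c) therefore contain $p_i$. So does (b), because $\mathbb E\hat\mu_i\in[p_i/2,p_i]$.

Every $x$ in (c) satisfies $|\sqrt x-\sqrt{p_i}|\sqrt{\nu_i}\le4\sqrt\Lambda$. Thus $|x-p_i|\le32\rho$ when $\nu_i\ge M/16$. It follows that $I_i$ is sharp in each of these cases:

- $N_i\ge M$;
- $\nu_i\ge M/16$;
- $p_i<\frac18$ and (b) is available.

Call an arm *exceptional* if none applies. In the pivot's cluster, the exceptional arms have $\sum N_i\le kM$.

In any other cluster they have $\sum N_i<2M$. This is immediate if the whole cluster has fewer than $2M$ duels. Otherwise (a) or (b) is available for each of its arms, so all its exceptional arms have $p_j\ge\frac18$. Choose the exceptional arm $i$ with largest $N_i$. Then $N_i<M$, and the other exceptional arms have $\sum_jN_j\le16\nu_i<M$.

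The exceptional arms therefore have $q$-mass at most $(kM+2CM+K)/(mM)\le4\hat K/m$. ∎

### C.3 Regret Analysis: Proof of Theorem 2

In every case, $D$ is nonincreasing, $xD(x)$ is nondecreasing, and $1\le D\le40K\ln K$.

We analyze a process that runs forever and replaces every $I_i$ by $\{a_{iv}\}$ after an inaccurate scan. At most $T$ scans begin within the horizon. The process therefore agrees with the algorithm with probability at least $1-1/T$, and their regrets differ by at most $\frac12$. In this process the winner is never removed.

**Total mass.** Let $Z_n$ be the total mass after step $n$. In a scan, the multiplier of $z_i$ is at most
$$1+\mathbf 1\{a_{iv}>\delta\}-\mathbf 1\{a_{iv}<-\delta\}+2\cdot\mathbf 1\{I_i\text{ is not sharp}\}.$$
Indeed, a sharp interval causes removal if $a_{iv}<-\delta$, and prevents doubling if $|a_{iv}|\le\delta$. For an unsharp interval the expression is at least two.

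Average over independent $i,v\sim q$. The first two indicators cancel because $a_{iv}=-a_{vi}$. By Lemma 7, the last term contributes at most $2/(n\delta)$. Scale $\delta$ has probability $\delta$, and at most $\log_2n$ scales are active. Hence
$$\mathbb EZ_N\le K\prod_{n\le N}\Big(1+\frac{2\log_2n}n\Big)\le Ke^{3\ln^2N}.\tag{5}$$

**The winner's mass.** Let $\bar\Delta_n=\sum_iq_i\Delta_i$ at step $n$. The winner doubles whenever $1/n\le\delta<a_{*v}/2$. We have $a_{*v}\ge\Delta_v/4$, and $x\le P(\delta<x)\le2x$ for $x\in[0,1]$. The conditional probability of doubling is therefore at least $\bar\Delta_n/8-2/n$.

The number of doublings in $N$ steps is at most $\log_2Z_N$. Jensen's inequality and (5) give
$$\sum_{n\le N}\mathbb E\bar\Delta_n=O(\ln^2(KN)).$$

The expected duration of step $n$ is the deterministic quantity
$$\tau_n=\sum_{\delta\ge1/n}\delta mM=O\big(nD(1/n)\Lambda\ln n\big).$$
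Both the pivot and the challengers follow $q$ on average, so the conditional expected regret of the step is $\tau_n\bar\Delta_n$. Consequently, for any $x\in[1/N,\frac12]$, the first $N$ steps cost
$$O\!\left((Nx)^2\,\frac{D(x)}x\,\Lambda\ln^3(KN)\right).\tag{6}$$

**Minimax bound.** Let $\varepsilon$ be the largest element of $\{\frac12,\frac14,\dots\}$ with $D(\varepsilon)\ge\varepsilon^2T$. Then $\varepsilon T\le\Psi_D(T)$, which settles the case $\varepsilon=\frac12$.

Otherwise, $D(\varepsilon)\le2D(2\varepsilon)<8\varepsilon^2T$. Thus $D(\varepsilon)/\varepsilon\le8\Psi_D(T)$ and $1/\varepsilon\le\sqrt{8T}$. A single scan at scale $\varepsilon$ lasts at least $D(\varepsilon)/\varepsilon^2\ge T$ rounds. With probability at least $1-1/T$, one occurs within $N=\lceil(1+\ln T)/\varepsilon\rceil$ steps. Applying (6) with $x=\varepsilon$ proves the first bound.

**Logarithmic bound.** Let $\delta_0$ be the largest scale strictly below $\Delta/8$, so $\delta_0\ge\Delta/16$. Consider a scan at this scale. If $v\ne*$, the winner doubles. If $v=*$, every other arm has $a_{i*}<-2\delta_0$ and is either removed or doubled.

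Let $b_n$ count these scans in the first $n$ steps. If an arm $i\ne*$ survives, then $z_*z_i\ge2^{b_n}$, and so $Z_n\ge2^{b_n/2}$. For $n\ge2/\delta_0$, Lemma 5 gives $P(b_n<n\delta_0/4)\le e^{-n\delta_0/16}$. Together with (5) and Markov's inequality, this yields
$$P(\text{a suboptimal arm survives step }n)\le2K\exp(3\ln^2n-n\Delta/256).$$

Take $N=\lceil c\ln^2(K/\Delta)/\Delta\rceil$ for a large absolute constant $c$. For $n\ge N$ the probability above is at most $K^{-2}n^{-4}$. Since $\tau_{n+1}=O(K^2n^2\Lambda)$, all steps after $N$ cost $O(\Lambda)$ in total. Applying (6) with $x=\Delta$ proves the second bound. ∎

### C.4 Lower Bound: Proof of Theorem 3

Use the notation of Section 3.1 with $v=1$, so that $p_i=p_{i,1}$. Put $\theta=(1-2\varepsilon)/(1+2\varepsilon)$. Then
$$\theta\ge0.6,\qquad1-\theta\le4\varepsilon,\qquad\ln(1/\theta)\le5\varepsilon.$$

**Contenders.** We choose a set $U\not\ni1$ of contenders and mark some disjoint score intervals, in one of three ways.

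1. For any table, let $U_1$ be the larger of two sets: the rest of the first cluster, or one arm from each other cluster. Mark nothing. Here $|U_1|=\hat K-1$.
2. For a tie-free or generic symmetric table, let $U_2$ contain $u=\min\{k,\lfloor(15C\varepsilon)^{-1/2}\rfloor\}$ arms from each cluster except the first. Mark, as a single point, each score of an arc $(j,i)$ between mates in $U_2$.
3. For a target-sorted table, let $U_3$ contain $\min\{K-k,\lfloor1/(15\varepsilon)\rfloor\}$ arms outside the first cluster. For each $i\in U_3$, mark the smallest interval containing the scores of all arcs into $f_i$.

Using $x\le\lfloor x\rfloor+1$ and $C\le2(C-1)$, we obtain
$$D_1\le2|U_1|,\qquad D_2(\varepsilon)\le10|U_1|+8|U_2|,\qquad D_3(\varepsilon)\le17|U_1|+15|U_3|.$$
For $D=D_j$, use whichever of constructions $1$ and $j$ has more contenders. Then $|U|\ge D(\varepsilon)/32$. At most $1/(15\varepsilon)$ intervals are marked, and every cluster except the first holds at most $1/\varepsilon$ contenders. Call the arms outside $U\cup\{1\}$ *dummies*.

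**Preferences.** Dummies tie with each other and lose surely to all other arms. In instance $0$, contenders tie with each other, and $p_i=\frac12-\varepsilon$ for $i\in U$. Arm $1$ is the winner and $\Delta=\varepsilon$.

In alternative $i\in U$, change $p_i$ to $p_i/\theta=\frac12+\varepsilon$. Also let $i$ beat every other contender with probability $\frac12+\varepsilon/K$. Now $i$ is the winner, and arm $1$ has gap $\varepsilon$.

**Calibration curves.** List the marked intervals as $J_1<\dots<J_L$. Set $\phi_0=\frac12\theta^{-(2r-1)}$ on $J_r$. At an unmarked point lying above exactly $r$ marked intervals, set $\phi_0=\frac12\theta^{-2r}$. This function is nondecreasing, and
$$\tfrac12\le\phi_0\le\tfrac12e^{10\varepsilon L}\le\tfrac12e^{2/3}<1.$$

Obtain $\phi_i$ by multiplying $\phi_0$ by $\theta$ on every marked interval that contains the score of an arc into $f_i$. Each such interval drops to the level just before it, so $\phi_i$ is admissible.

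For mates $j,i\in U$, the mean $w_{ji}p_i$ is now the same in instances $0$ and $i$. Only weights into $f_i$ change, with one exception: for symmetric scores in construction 2, the weights $w_{il}$ with $l\in U$ are also multiplied by $\theta$.

**Joint laws.** Use independent bits outside that exception. In the exceptional case, a duel $f_j$ with $j\in U$ generates its bits on $f_l$, for mates $l\in U$, as $GY_l$, where
$$G\sim\mathrm{Bernoulli}(g_j),\qquad Y_l\sim\mathrm{Bernoulli}(w_{jl}p_l/g_j).$$
These variables and all remaining bits are mutually independent. Set $g_j=0.9$, except that $g_i=0.9\theta$ in alternative $i$. The marginals are correct. Every $Y_l$ has a parameter below one, and that parameter is the same in all instances.

**Information.** Write $\mathrm{kl}$ for the Bernoulli divergence. By data processing, we may reveal $G$ and the $Y_l$, and we have $\mathrm{kl}(wp,wp')\le\mathrm{kl}(p,p')$. Instances $0$ and $i$ differ in only three kinds of independent components.

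- The duel $f_i$ changes in its direct bit and possibly in $G$. These contribute at most
$$\mathrm{kl}(\tfrac12-\varepsilon,\tfrac12+\varepsilon)=2\varepsilon\ln\tfrac1\theta\le10\varepsilon^2,\qquad
\mathrm{kl}(0.9,0.9\theta)\le\frac{0.9(1-\theta)^2}{\theta(1-0.9\theta)}\le240\varepsilon^2.$$
- A duel related to $f_i$, other than an $f_j$ with $j\in U$, contains a dummy. Its bit on $f_i$ contributes at most $10\varepsilon^2$. One such duel is related to $f_i$ for at most $1/\varepsilon$ contenders $i$.
- Any duel returns at most $K$ bits on pairs $\{i,j\}\subseteq U$. Each contributes at most $4\varepsilon^2/K^2$.

Sum over $i\in U$. A duel of distinct non-dummies contributes at most $254\varepsilon^2$ and costs at least $\varepsilon/2$ in instance $0$. A duel containing a dummy contributes at most $11\varepsilon$ and costs at least $\frac14$. Lemma 6 therefore gives
$$\sum_{i\in U}\mathrm{KL}(P_0\|P_i)\le512\,\varepsilon R_0.$$
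Some $i$ thus has $\mathrm{KL}(P_0\|P_i)\le2^{14}\varepsilon R_0/D(\varepsilon)$.

Let $E$ be the event that arm $1$ fills at least half of the $2T$ duel positions. The cost is at least $\varepsilon T/2$ on $E^c$ in instance $0$, and on $E$ in instance $i$. The second part of Lemma 6 proves (3). ∎

**Exactly correct scores.** The value of $\phi_0$ on a marked interval is taken nowhere else, so each $\phi_i$ is a nondecreasing function of $\phi_0$. The same instances are therefore admissible for the table $s'=\phi_0(s)$. For that table, instance $0$ has $w=s'$, and every alternative has $|w-s'|\le1-\theta\le4\varepsilon$, as claimed in Section 4.

## D Limitations

We have not optimized constants or logarithmic factors, and we report no experiments. The clusters are disjoint and of equal size, and the weights are at least $\frac12$. The sharp dependence on smaller weights remains open. So does the exact rate of an atypical tie-free table, which we only place between $\Psi_{D_2}$ and $\Psi_{D_3}$.

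We use the observation law assumed in the concentration theorem of Wang, Sun and Li, with one related bit per unordered pair. Requiring that bit to be a literal copy of the direct answer, as their implementation does, would impose equations on the preference matrix and define a different problem. Finally, our hard instances assume only a Condorcet winner, so stronger preference models may allow smaller regret.
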